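\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{asmp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}_\varepsilon}
\newcommand{\intQ}{\int_0^T\!\!\int_\Omega}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Friction and nonlinear Kelvin-Voigt damping]{The effect of friction on the uniform decay rate of the semi-linear wave equation with nonlinear Kelvin-Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a defocusing, subcritical wave equation in a smooth bounded domain. A nonlinear Kelvin-Voigt damping acts near the whole boundary, and a linear friction acts near the interface with the elastic region. For a feedback of order $p>1$ at the origin and of linear growth at infinity, the known decay rate on bounded sets of the energy space is $t^{-2/(p-1)}$. We show that this rate is never optimal. Even when it violates the geometric control condition, the friction improves the rate to $t^{-2/(p-1)}(\log t)^{-2(p+1)/(p-1)}$. If the source term is linear up to order $p$ at the origin, we prove two more facts. The new uniform rate is exact in a ball when the friction vanishes near the boundary. In any domain, the exponent $2/(p-1)$ can be improved if and only if the linearized equation, which is damped by the friction alone, is polynomially stable. For $0<p<1$ there is no gain, and the exact uniform rate is $t^{-2p/(1-p)}$.
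\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Description of the problem}
This paper deals with the rate at which energy is lost in the system
\begin{equation}\label{P}
\left\{\begin{array}{ll}
\partial_t^2u-\Delta u-\dv\big(a(x)g(\nabla\partial_tu)\big)+\eta(x)\partial_tu+f(u)=0&\mbox{in }\Omega\times(0,\infty),\\
u=0&\mbox{on }\partial\Omega\times(0,\infty),\\
u(\cdot,0)=u_0,\quad\partial_tu(\cdot,0)=u_1&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
introduced by Ammari, Cavalcanti and Mansouri \cite{ACM}. Here $\Omega\subset\R^n$, $n\ge2$, is a bounded connected open set with smooth boundary. The following three assumptions are in force throughout.

\begin{asmp}\label{Af}
$f\in C^2(\R)$ satisfies $sf(s)\ge0$ and $|f'(s)|\le k_0(1+|s|)^{q-1}$, where $q>1$ and $(n-2)q<n$.
\end{asmp}

\begin{asmp}\label{Ag}
$g(s)=(g_i(s_i))_{1\le i\le n}$, where each $g_i$ is continuous and nondecreasing, $g_i(0)=0$, and $ms^2\le sg_i(s)\le Ms^2$ for $|s|\ge1$, with $m>0$.
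\end{asmp}

\begin{asmp}\label{Aa}
$a,\eta\in L^\infty(\Omega)$ are nonnegative. There are a compact set $A\subset\Omega$ with nonempty interior and constants $0<\varepsilon<d(A,\partial\Omega)$ and $a_0,\eta_0>0$ such that $a=0$ on $A$ and
\begin{align*}
a\ge a_0&\quad\mbox{on }U:=\{x\in\Omega:\ d(x,A)>\varepsilon/2\},\\
\eta\ge\eta_0&\quad\mbox{on }\cO:=\{x\in\Omega:\ d(x,\partial A)<\varepsilon\}.
\end{align*}
\end{asmp}

These assumptions hold in the setting of \cite{ACM} as soon as the coefficient $a$ considered there does not vanish on $\partial\Omega$. We write
$$F(s)=\int_0^sf,\qquad\kappa=f'(0)\ge0,\qquad f_1(s)=f(s)-\kappa s,$$
and $\|\cdot\|$ for the norm of $L^2(\Omega)$. The energy is
$$E_u(t)=\frac12\|\partial_tu(t)\|^2+\frac12\|\nabla u(t)\|^2+\int_\Omega F(u(t))\,dx .$$
We fix an arbitrary $R>0$ and study the best uniform bound
$$\cE(t)=\sup\{E_u(t):\ u\mbox{ solves \eqref{P}},\ E_u(0)<R\}.$$
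All constants may depend on $R$ and on the equation. The feedback is said to be \emph{of order $p>0$} if
$$c|s|^p\le|g_i(s)|\le C|s|^p\qquad\mbox{for }|s|\le1,\quad1\le i\le n .$$

\subsection{Previous results and methodology}
A discontinuous Kelvin-Voigt damping need not give exponential decay, as Liu and Liu \cite{LL} showed for a string. See Burq \cite{Bu} and Burq and Sun \cite{BS} for higher dimensions. Cavalcanti, Domingos Cavalcanti and Tebou \cite{CDT} combined linear Kelvin-Voigt damping with friction. For the nonlinear problem \eqref{P}, the main theorem of \cite{ACM} bounds $\cE$ by the solution of the differential equation of Lasiecka and Tataru \cite{LT}. For a feedback of order $p$ it gives
\begin{equation}\label{old}
\cE(t)\le Ct^{-\frac2{p-1}}\quad(p>1),\qquad\cE(t)\le Ct^{-\frac{2p}{1-p}}\quad(p<1).
\end{equation}
In that proof the friction is an auxiliary device, used to cross the interface $\partial A$. It need not satisfy the geometric control condition of \cite{BLR}, and it leaves no trace in the rates \eqref{old}.

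There are good reasons to expect \eqref{old} to be optimal. The exponent $2/(p-1)$ is sharp for boundary damping in one dimension (Vancostenoble and Martinez \cite{VM}). Liao \cite{Li} recently proved that it is the sharp uniform exponent for a semi-linear Dirichlet problem with the damping $|\partial_tu|^{p-1}\partial_tu$. It also appears for nonlocal Kelvin-Voigt damping \cite{CDM}. Moreover, a friction that violates geometric control gives no uniform decay by itself. The rates known in that case are for smoother data: see Lebeau \cite{Le}, Burq and Hitrik \cite{BH} and, for nonlinear equations, \cite{ABE,JL}.

We ask whether the friction nevertheless changes the uniform rate of \eqref{P}. To our knowledge this question has not been considered. Our answer, for a feedback of order $p$ and large $t$, is the following.

\begin{itemize}
\item[(a)] If $p>1$, then in every geometry allowed by Assumption \ref{Aa},
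\begin{equation}\label{new}
\cE(t)\le C\,t^{-\frac2{p-1}}(\log t)^{-\frac{2(p+1)}{p-1}}
\end{equation}
(Corollary \ref{power}). For instance, if $p=3$ the rate $t^{-1}$ becomes $t^{-1}(\log t)^{-4}$.
\item[(b)] If $p>1$, $\Omega$ is the unit ball and $\eta$ vanishes near $\partial\Omega$, the reverse inequality also holds, provided $f$ is linear up to order $p$ in the sense of \eqref{Fp} below (Theorem \ref{ball}).
\item[(c)] If $p>1$ and \eqref{Fp} holds, the exponent $2/(p-1)$ can be improved if and only if the linearization of \eqref{P} at zero is polynomially stable (Theorem \ref{iff}).
\item[(d)] If $p<1$, the second rate in \eqref{old} is always exact (Theorem \ref{sub}).
\end{itemize}

Statement (a) follows from Theorem \ref{main}, which allows feedbacks that are arbitrarily flat at the origin. The lower bounds concern $\cE$, so the data that realize them depend on $t$. We do not decide whether a single solution attains the rate \eqref{new}.

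The heuristic reason for the gain is that the two dampings are weak at opposite ends of the spectrum. A wave of small energy $E$ and frequency $\lambda$ has strain rate $|\nabla\partial_tu|\approx\lambda\sqrt E$, so that in the worst case
$$E'\approx-e^{-C\lambda}E-(\lambda^2E)^{\frac{p+1}2}.$$
The first rate in \eqref{old} is that of waves with $\lambda\approx1$, but the friction removes these waves. Only the frequencies $\lambda\gtrsim\log t$ survive until time $t$, and on them the second term gives \eqref{new}.

To prove this, we replace observability on a fixed time interval by an inequality on the whole of $[t,2t]$, with a free frequency threshold $\lambda$ (Lemma \ref{obs}). It is derived from stationary estimates by a cut-off and a Fourier transform in time, a device we take from Burq and Zworski \cite{BZ}. The Kelvin-Voigt force is treated as a source in $H^{-1}$, in the spirit of \cite{Bu}. Below the threshold we use the spectral inequality of Lebeau and Robbiano, and above it we use multipliers.

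For the lower bounds with $p>1$ we compare $u$ with a free wave. Comparisons with eigenmodes and spectral packets are used in \cite{Li} for frictional damping. Here the free wave must avoid the friction for an exponentially long time. It must also not concentrate, since concentration strengthens a superlinear damping. We obtain both properties by superposing a positive proportion of all eigenfunctions, of whispering gallery type, with random signs. That random superpositions have small $L^p$ norms is a classical idea; see for instance \cite{BL}.

Section 2 collects what we need about well-posedness. Upper bounds are proved in Section 3 and their optimality in Section 4. The appendix states the results quoted from the literature.

\section{Well-posedness of the problem}
Let $\cH=H_0^1(\Omega)\times L^2(\Omega)$ and
$$\mathcal D=\{(u,v)\in H^1_0(\Omega)\times H^1_0(\Omega):\ \dv(\nabla u+a\,g(\nabla v))\in L^2(\Omega)\}.$$
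We recall the argument of \cite[Section 2]{ACM}. The map $\mathcal Bv=-\dv(a\,g(\nabla v))+\eta v$ is monotone, bounded and continuous from $H^1_0$ to $H^{-1}$. By the Minty-Browder theorem $I-\Delta+\mathcal B$ is onto. Hence $(u,v)\mapsto(-v,-\Delta u+\mathcal Bv)$, with domain $\mathcal D$, is maximal monotone in $\cH$.

This domain is dense. Indeed, let $v\in C_c^\infty(\Omega)$ and let $z\in H_0^1$ solve $-\Delta z=\dv(a\,g(\nabla v))$. Then $(z+y,v)\in\mathcal D$ for every $y\in C_c^\infty(\Omega)$.

Finally, $f:H_0^1\to L^2$ is Lipschitz on bounded sets. So \cite[Theorem 7.2]{CEL} and the decrease of the energy give the following.

\begin{prp}
For $(u_0,u_1)\in\cH$, problem \eqref{P} has a unique mild solution $(u,\partial_tu)\in C([0,\infty);\cH)$. It depends continuously on the data, uniformly on bounded time intervals. If $(u_0,u_1)\in\mathcal D$, the solution is \emph{regular}: it stays in $\mathcal D$, belongs to $W^{1,\infty}_{loc}([0,\infty);\cH)$, and satisfies
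\begin{equation}\label{id}
E_u(T)+\intQ\big(a\,g(\nabla\partial_tu)\cdot\nabla\partial_tu+\eta|\partial_tu|^2\big)=E_u(0).
\end{equation}
\end{prp}

Thus $\cE$ is nonincreasing, and it is unchanged if the supremum is restricted to regular solutions. Put $\theta=\min\{1,q-1\}$, so that $|f_1(s)|\le C(|s|^{1+\theta}+|s|^q)$. When $E_u(0)<R$, the Sobolev embedding gives
\begin{equation}\label{sob}
E_u\le C(\|\partial_tu\|^2+\|\nabla u\|^2),\qquad\|f_1(u)\|^2\le C_fE_u^{1+\theta},
\end{equation}
where $C_f=0$ if $f$ is linear.

\section{Improved uniform decay for problem \eqref{P}}
We measure the degeneracy of the feedback by the strain rate above which the viscosity $g_i(s)/s$ is at least $1/t$. A \emph{gauge} for $g$ is a nonincreasing function $\sigma:[t_0,\infty)\to(0,\infty)$, $t_0>0$, such that, for some $L\ge2$ and all $t\ge t_0$,
\begin{equation}\label{gauge}
\sigma(t)\le L\sigma(2t),\qquad|g_i(s)|\ge\frac{|s|}t\quad\mbox{for }|s|\ge\sigma(t),\ 1\le i\le n.
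\end{equation}

\begin{thm}\label{main}
Suppose that $|g_i(s)|\le C|s|$ for all $s$ and $i$, and let $\sigma$ be a gauge for $g$. Then, for large $t$,
$$\cE(t)\le C\,\frac{\sigma\big(t\,\ell(t)^2\big)^2}{\ell(t)^2}$$
in each of the following cases:
\begin{itemize}
\item[(i)] $f$ is linear and $\ell(t)=\log t$;
\item[(ii)] $\sigma(t)\to0$ as $t\to\infty$ and $\ell(t)=\log(1/\sigma(t))$.
\end{itemize}
\end{thm}

A feedback of order $p>1$ has the gauge $Ct^{-1/(p-1)}$, so (ii) yields the following.

\begin{corollary}\label{power}
If $g$ is of order $p>1$, then \eqref{new} holds for large $t$.
\end{corollary}

\begin{remark}
Let $f$ be linear. If $|g_i(s)|=e^{-1/s^2}$ near $0$, then $(\log t)^{-1/2}$ is a gauge, and the rate $(\log t)^{-1}$ given by \cite{ACM} becomes $(\log t)^{-3}$. Moreover $\sigma\equiv1$ is always a gauge. Hence $\cE(t)\le C(\log t)^{-2}$ whenever $|g_i(s)|\le C|s|$, even if $g$ vanishes identically near the origin.
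\end{remark}

We begin with two stationary estimates, for complex-valued functions. Let $(e_j)$ be a real orthonormal basis of Dirichlet eigenfunctions, $-\Delta e_j=\lambda_j^2e_j$ with $0<\lambda_1\le\lambda_2\le\cdots$. Let $\cV_\mu$ be the span of the $e_j$ with $\lambda_j\le\mu$. For $\tau\in\R$ set
$$Q_\tau=-\Delta+\kappa-\tau^2,\qquad\|w\|_\tau^2=\|\nabla w\|^2+\tau^2\|w\|^2 .$$
For $\lambda\ge1$, let $B(\lambda)$ be the smallest number $\ge1$ such that
\begin{equation}\label{B}
\|w\|\le B(\lambda)\big(\|Q_\tau w\|+\|\sqrt\eta\,w\|\big)\qquad\mbox{for }w\in\cV_{2\lambda},\ |\tau|\le\lambda .
\end{equation}
By Theorem \ref{LR}, applied to $\cO$,
\begin{equation}\label{N}
N(\lambda):=\lambda^4B(\lambda)^2\le Ce^{C_1\lambda}.
\end{equation}

\begin{lemma}\label{low}
For $\lambda\ge1$, $|\tau|\le\lambda$ and $w\in H_0^1(\Omega)$,
$$\|w\|_\tau^2\le CN(\lambda)\big(\|Q_\tau w\|_{H^{-1}}^2+\tau^2\|\sqrt\eta\,w\|^2\big).$$
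\end{lemma}

\begin{proof}
If $\lambda_j\ge2|\tau|$, then $\lambda_j^2+\kappa-\tau^2\ge\frac34\lambda_j^2$. This proves the lemma when $|\tau|\le\lambda_1/2$. Otherwise write $w=w_1+w_2$, with $w_1\in\cV_{2\lambda}$ and $w_2\perp\cV_{2\lambda}$. The same inequality gives $\|w_2\|_\tau\le C\|Q_\tau w\|_{H^{-1}}$, and we have $\|Q_\tau w_1\|\le2\lambda\|Q_\tau w\|_{H^{-1}}$. By \eqref{B},
$$\|w_1\|_\tau\le3\lambda\|w_1\|\le3\lambda B(\lambda)\big(2\lambda\|Q_\tau w\|_{H^{-1}}+\|\sqrt\eta\,w\|+C\|w_2\|\big).$$
Since $|\tau|>\lambda_1/2$, the lemma follows.
\end{proof}

\begin{lemma}\label{high}
There is $\tau_0\ge1$ with the following property. Let $|\tau|\ge\tau_0$, and let $w\in H^1_0(\Omega)$ satisfy $Q_\tau w=\dv G+H$, where $G,H\in L^2$ and $G=0$ on $A$. Then
$$\|w\|_\tau^2\le C\big(\|\sqrt a\,\nabla w\|^2+\tau^2\|\sqrt\eta\,w\|^2+\|G\|^2+\|H\|^2\big).$$
\end{lemma}

\begin{proof}
Let $|\tau|\ge1$ and
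$$Z=\|\sqrt a\,\nabla w\|^2+\tau^2\|\sqrt\eta\,w\|^2+(\|G\|+\|H\|+\|w\|)\|w\|_\tau .$$
For real $\varphi\in C^\infty(\overline\Omega)$, testing the equation with $\varphi\bar w$ gives
\begin{equation}\label{equi}
\Big|\int_\Omega\varphi\,(|\nabla w|^2-\tau^2|w|^2)\Big|\le C_\varphi Z .
\end{equation}
The relatively open sets $U\cup\partial\Omega$, $\cO$ and $\operatorname{int}A$ cover $\overline\Omega$. Let $\varphi_a+\varphi_\eta+\varphi_0=1$ be a subordinate smooth partition of unity. Then $\varphi_a\le Ca$ and $\varphi_\eta\le C\eta$, so \eqref{equi} with $\varphi_a$ and $\varphi_\eta$ yields
\begin{equation}\label{out}
\int_\Omega(1-\varphi_0)(|\nabla w|^2+\tau^2|w|^2)\le CZ .
\end{equation}

In $\operatorname{int}A$ we have $-\Delta w-\tau^2w=H-\kappa w$, so $w\in H^2_{loc}$ there. Choose a real $\psi\in C_c^\infty(\operatorname{int}A)$ equal to $1$ near $\supp\varphi_0$, and let $X(x)=\psi(x)x$. Multiplying by $X\cdot\nabla\bar w$ and integrating by parts, we get
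$$\operatorname{Re}\int_\Omega\sum_{j,k}\partial_jX_k\,\partial_jw\,\partial_k\bar w=\frac12\int_\Omega\dv X\,(|\nabla w|^2-\tau^2|w|^2)+\operatorname{Re}\int_\Omega(H-\kappa w)X\cdot\nabla\bar w .$$
The right side is $O(Z)$ by \eqref{equi}. The integrand on the left equals $|\nabla w|^2$ on $\supp\varphi_0$, and elsewhere its modulus is at most $C(1-\varphi_0)|\nabla w|^2$. Hence $\int\varphi_0|\nabla w|^2\le CZ$ by \eqref{out}.

Using \eqref{equi} with $\varphi_0$ and adding \eqref{out}, we find $\|w\|_\tau^2\le CZ$. We conclude by Young's inequality and $\|w\|\le\|w\|_\tau/\tau_0$, with $\tau_0$ large.
\end{proof}

The next lemma is the main tool. Its point is the factor $\lambda^{-2}$ in front of the strain rate.

\begin{lemma}\label{obs}
There is $C$ such that, for all $T\ge1$, all $\lambda\ge\tau_0$ and all regular solutions with $E_u(0)<R$,
\begin{equation}\label{key}
\begin{split}
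TE_u(T)\le{}&CN(\lambda)\Big(E_u(0)+\intQ\big(a|g(\nabla\partial_tu)|^2+|f_1(u)|^2\big)\Big)\\
&+\frac C{\lambda^2}\intQ a|\nabla\partial_tu|^2 .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty((0,1);[0,1])$ equal to $1$ on $[\frac14,\frac34]$. Put $\chi_T(t)=\chi(t/T)$ and $w=\chi_Tu$, extended by zero to $t\in\R$. Then $\partial_t^2w-\Delta w+\kappa w=\dv G+H$, where
$$G=\chi_T\,a\,g(\nabla\partial_tu),\qquad H=2\chi_T'\partial_tu+\chi_T''u-\chi_T\eta\,\partial_tu-\chi_Tf_1(u).$$
Let $W$ be the quantity that multiplies $CN(\lambda)$ in \eqref{key}. We have $|\chi_T'|+|\chi_T''|\le C/T$ and, by \eqref{id}, $\intQ\eta|\partial_tu|^2\le E_u(0)$. Therefore
\begin{equation}\label{src}
\begin{gathered}
\int_\R\big(\|G\|^2+\|H\|^2+\|\sqrt\eta\,\partial_tw\|^2\big)dt\le CW,\\
\int_\R\|\sqrt a\,\nabla\partial_tw\|^2dt\le2\intQ a|\nabla\partial_tu|^2+CE_u(0).
\end{gathered}
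\end{equation}

The Fourier transforms in time satisfy $Q_\tau\hat w=\dv\hat G+\hat H$, with $\hat G=0$ on $A$. We apply Lemma \ref{low} if $|\tau|\le\lambda$. If $|\tau|>\lambda$, we apply Lemma \ref{high} and use $1\le\tau^2/\lambda^2$. In both cases
$$\|\hat w\|_\tau^2\le CN(\lambda)\big(\|\hat G\|^2+\|\hat H\|^2+\tau^2\|\sqrt\eta\,\hat w\|^2\big)+\frac C{\lambda^2}\,\tau^2\|\sqrt a\,\nabla\hat w\|^2 .$$
Integrate in $\tau$ and use Plancherel's theorem. By \eqref{src}, the right side is then bounded by that of \eqref{key}. The left side is at least $\int_{T/4}^{3T/4}(\|\nabla u\|^2+\|\partial_tu\|^2)\,dt$, which is at least $cTE_u(T)$ by \eqref{sob}.
\end{proof}

To handle the term $f_1(u)$, we need to know that the energy becomes small. This qualitative fact is in \cite{ACM}, under a unique continuation hypothesis. We prove it under our assumptions by the same type of compactness argument.

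\begin{lemma}\label{small}
If $g_i(s)\ne0$ for all $s\neq0$ and all $i$, then $\cE(t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Suppose that $\cE(t)>\delta>0$ for all $t$. Let $T_*$ be as in Theorem \ref{UC}. Fix $T>T_*+1$ with $CN(\tau_0)R\le\delta T/2$, where $C$ is the constant in \eqref{key}.

For each $k$, some regular solution has energy less than $R$ at time $0$ and greater than $\delta$ at time $kT$. On one of the $k$ intervals $[jT,(j+1)T]$ it loses at most $R/k$. Translating in time, we obtain regular solutions $u_k$ with
$$E_{u_k}(0)<R,\qquad E_{u_k}(T)>\delta,\qquad E_{u_k}(0)-E_{u_k}(T)\to0 .$$
For every $\beta>0$ we have $s^2+g_i(s)^2\le\beta+C_\beta\,sg_i(s)$ on $\R$. So \eqref{id} gives
\begin{equation}\label{van}
\intQ\big(a|\nabla\partial_tu_k|^2+a|g(\nabla\partial_tu_k)|^2+\eta|\partial_tu_k|^2\big)\to0 .
\end{equation}

Along a subsequence, $(u_k,\partial_tu_k)\to(u,\partial_tu)$ weakly-$*$ in $L^\infty(0,T;\cH)$ and, by the Aubin-Lions lemma, $u_k\to u$ in $C([0,T];L^{2q}(\Omega))$. Thus $f_1(u_k)\to f_1(u)$ in $L^2$. By \eqref{van}, the limit solves $\partial_t^2u-\Delta u+f(u)=0$, with $\partial_tu=0$ in $\cO$ and $\nabla\partial_tu=0$ in $U$. Since $\Omega$ is connected, every component of $U$ has a boundary point in $\Omega$, and this point lies in $\cO$. Hence $\partial_tu=0$ outside $A$.

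For $0<h<1$, the function $z=u(\cdot+h)-u$ vanishes outside $A$. On $(0,T-1)$ it solves $\partial_t^2z-\Delta z+Vz=0$, with $V=\int_0^1f'(u+sz)\,ds$. By Assumption \ref{Af}, $V\in L^\infty(0,T-1;L^\gamma(\Omega))$ for some $\gamma>n$. Since $Vz$ is bounded in $L^2(\Omega)$, the pair $(z,\partial_tz)$ is continuous in $\cH$. Theorem \ref{UC} gives $z=0$.

So $u$ is stationary, and $\|\nabla u\|^2+\int uf(u)=0$ forces $u=0$. Therefore $f_1(u_k)\to0$ in $L^2$. Passing to the limit in \eqref{key} with $\lambda=\tau_0$, we get $\delta T\le\delta T/2$, a contradiction.
\end{proof}

\begin{lemma}\label{iter}
Let $\rho$ be positive and nonincreasing on $[t_1,\infty)$, $t_1>0$. Suppose that, for $t\ge t_1$,
$$\rho(t)\le K\rho(2t),\qquad\cE(2t)\le\frac1{2K}\cE(t)+C\rho(t).$$
Then $\cE/\rho$ is bounded on $[t_1,\infty)$.
\end{lemma}

\begin{proof}
The function $y=\cE/\rho$ is bounded on $[t_1,2t_1]$ and satisfies $y(2t)\le\frac12y(t)+CK$.
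\end{proof}

\begin{lemma}\label{thr}
Suppose that $|g_i(s)|\le C|s|$ for all $s$ and $i$, and let $\sigma$ be a gauge. Let $\lambda(t)$ be nondecreasing, with $\tau_0\le\lambda(t)$ and $\lambda(2t)\le2\lambda(t)$ for large $t$, and assume that
\begin{equation}\label{adm}
N(\lambda(t))\big(t^{-1}+C_f\,\cE(t)^\theta\big)\to0\qquad\mbox{as }t\to\infty .
\end{equation}
Then $\cE(t)\le C\lambda(t)^{-2}\sigma(t\lambda(t)^2)^2$ for large $t$.
\end{lemma}

\begin{proof}
For $\mu\ge t_0$ and $s\in\R$ we have
$$g_i(s)^2\le Csg_i(s),\qquad s^2\le\sigma(\mu)^2+\mu\,sg_i(s).$$
Apply \eqref{key} to $u(t+\cdot)$, with $T=t$ and $\lambda=\lambda(t)$. Insert these two inequalities, use \eqref{id} and \eqref{sob}, and take the supremum over $u$. The result is
$$\cE(2t)\le C_0\Big(N(\lambda)\big(t^{-1}+C_f\cE(t)^\theta\big)+\frac\mu{t\lambda^2}\Big)\cE(t)+C_0\frac{\sigma(\mu)^2}{\lambda^2},$$
with $C_0$ independent of $t$, $\lambda$ and $\mu$.

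The function $\rho(t)=\lambda(t)^{-2}\sigma(t\lambda(t)^2)^2$ is nonincreasing. Since $2t\lambda(2t)^2\le8t\lambda(t)^2$, it satisfies $\rho(t)\le K\rho(2t)$ with $K=4L^6$. Fix $k\in\mathbb N$ with $C_02^{-k}\le1/(4K)$, and choose $\mu=2^{-k}t\lambda^2$. Then $\sigma(\mu)\le L^k\sigma(t\lambda^2)$ for large $t$. By \eqref{adm}, Lemma \ref{iter} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We check \eqref{adm} for $\lambda(t)=c\,\ell(t)$, with $c>0$ small. The other conditions on $\lambda$ are clear from \eqref{gauge}, which also shows that the factor $c$ only affects the final constant.

In case (i) we have $C_f=0$, and $N(\lambda(t))\le Ct^{cC_1}$ by \eqref{N}. It suffices to take $cC_1<1$.

In case (ii), \eqref{gauge} shows that $g_i$ vanishes only at $0$, so $\cE(t)\to0$ by Lemma \ref{small}. A first application of Lemma \ref{thr}, with $\lambda\equiv\tau_0$, gives $\cE(t)\le C\sigma(t)^2$. By \eqref{gauge} we also have $t^{-1}\le C\sigma(t)^{1/\log_2L}$. Since $N(\lambda(t))\le C\sigma(t)^{-cC_1}$, condition \eqref{adm} holds as soon as $cC_1<\min\{2\theta,1/\log_2L\}$.
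\end{proof}

\section{Optimality of the decay rates}
For $p>1$, our lower bounds require $f$ to be linear up to order $p$:
\begin{equation}\label{Fp}
\|f_1(w)\|\le C\|\nabla w\|^p\qquad\mbox{for }w\in H_0^1(\Omega),\ \|\nabla w\|\le1 .
\end{equation}
This holds for every $p$ if $f$ is linear. By the Sobolev embedding, it holds for every $f$ as in Assumption \ref{Af} if $p\le2$ and $n\le4$.

\begin{thm}\label{ball}
Let $g$ be of order $p>1$ and assume \eqref{Fp}. Let $\Omega$ be the unit ball, and suppose that $\eta=0$ near $\partial\Omega$. Then, for large $t$,
$$c\,t^{-\frac2{p-1}}(\log t)^{-\frac{2(p+1)}{p-1}}\le\cE(t)\le C\,t^{-\frac2{p-1}}(\log t)^{-\frac{2(p+1)}{p-1}} .$$
\end{thm}

In a general domain, the gain depends on the linearization of \eqref{P} at zero,
\begin{equation}\label{lin}
\partial_t^2v-\Delta v+\kappa v+\eta(x)\partial_tv=0,\qquad v|_{\partial\Omega}=0 .
\end{equation}
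This equation is \emph{polynomially stable} if, for some $C,\delta>0$,
$$\|(v,\partial_tv)(t)\|_\cH\le Ct^{-\delta}\|(v,\partial_tv)(0)\|_{H^2\times H^1}$$
for all $t\ge1$ and all data in $(H^2\cap H_0^1)\times H^1_0$.

\begin{thm}\label{iff}
Let $g$ be of order $p>1$. If \eqref{lin} is polynomially stable, then $\cE(t)=O(t^{-\beta})$ for some $\beta>2/(p-1)$. If \eqref{Fp} holds, the converse is also true.
\end{thm}

Polynomial stability does occur without geometric control. An example with $\kappa=0$ is a smooth partially rectangular domain, with a smooth $\eta$ that is positive on the closure of the non-rectangular part and vanishes on a strip joining the two parallel sides \cite{BH}. One may then take for $A$ a small closed disc in $\{\eta>0\}$.

For sublinear feedbacks, on the contrary, no friction can help.

\begin{thm}\label{sub}
If $g$ is of order $p\in(0,1)$, then $c\,t^{-\frac{2p}{1-p}}\le\cE(t)\le C\,t^{-\frac{2p}{1-p}}$ for large $t$.
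\end{thm}

We first reduce the lower bounds for $p>1$ to a question about free waves. Let $\Lambda=(-\Delta+\kappa)^{1/2}$, with Dirichlet conditions.

\begin{lemma}\label{comp}
Let $g$ be of order $p>1$ and assume \eqref{Fp}. There are $\delta_0,c_0>0$ with the following property. Let $T,K\ge1$, and let $w$ be a real finite combination of the $e_j$ with $\|w\|=1$. If $y(t)=\cos(t\Lambda)w$ satisfies
\begin{equation}\label{test}
\intQ\eta\,y^2\le\delta_0,\qquad\intQ|\nabla y|^{p+1}\le KT,
\end{equation}
then $\cE(T)\ge c_0(KT)^{-2/(p-1)}$.
\end{lemma}

\begin{proof}
Define $\alpha>0$ by $\alpha^{p-1}KT=\delta_0$. For small $\delta_0$ we have $\alpha\le1$ and $\alpha^2<2R$. Let $v=\alpha\Lambda^{-1}\sin(t\Lambda)w$. It solves $\partial_t^2v+\Lambda^2v=0$, with $\partial_tv=\alpha y$ and $\|\partial_tv\|^2+\|\Lambda v\|^2=\alpha^2$.

For a regular solution $u$ of \eqref{P}, put $z=u-v$ and $e=\frac12(\|\partial_tz\|^2+\|\Lambda z\|^2)$. Then
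$$e'=\int_\Omega\Big(a\,g(\nabla\partial_tu)\cdot(\nabla\partial_tv-\nabla\partial_tu)+\eta\,\partial_tu\,(\partial_tv-\partial_tu)-f_1(u)\partial_tz\Big).$$
Any nondecreasing function $h$ with $h(0)=0$ satisfies
$$h(s)(s'-s)\le\int_s^{s'}h\le\int_0^{s'}h\le s'h(s').$$
We apply this to each $g_i$ and to the identity. Since $sg_i(s)\le C|s|^{p+1}$ on $\R$, we obtain
$$\sup_{[0,T]}e\le e(0)+\intQ\big(C|\nabla\partial_tv|^{p+1}+\eta|\partial_tv|^2\big)+\sup_{[0,T]}\sqrt{2e}\int_0^T\|f_1(u)\|\,dt .$$
By density, this inequality holds for all mild solutions.

Take the solution with data $(0,\alpha w)$. Then $e(0)=0$, $E_u(0)=\alpha^2/2$ and $\|\nabla u(t)\|\le\alpha$. By \eqref{test}, the double integral is at most $C\delta_0\alpha^2$. By \eqref{Fp}, the last integral is at most $CT\alpha^p\le C\delta_0\alpha$. Hence $\sup e\le C\delta_0\alpha^2\le\alpha^2/8$ if $\delta_0$ is small. The triangle inequality gives $\|\partial_tu(T)\|^2+\|\Lambda u(T)\|^2\ge\alpha^2/4$, so $E_u(T)\ge c\alpha^2$.
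\end{proof}

\begin{remark}
This proof only uses that $a$ and $\eta$ are bounded and nonnegative. For $\eta\equiv0$, the choice $w=e_1$ gives $\cE(t)\ge ct^{-2/(p-1)}$ under \eqref{Fp}, even if $a\equiv1$. So the gain in \eqref{new} is indeed due to the friction.
\end{remark}

We shall use the following bounds, valid in any smooth domain for $\mu\ge1$:
\begin{equation}\label{bern}
\|\nabla w\|_{L^\infty}\le C\mu^{1+\frac n2}\|w\|\quad(w\in\cV_\mu),\qquad\sum_{\lambda_j\le\mu}|\nabla e_j(x)|^2\le C\mu^{n+2}.
\end{equation}
To see the first, fix an integer $k$ with $\vartheta=(1+\frac n2)/(2k)<1$. Combine the Gagliardo-Nirenberg inequality $\|\nabla w\|_{L^\infty}\le C\|w\|_{H^{2k}}^\vartheta\|w\|^{1-\vartheta}$ with the elliptic estimate $\|w\|_{H^{2k}}\le C\mu^{2k}\|w\|$. The second bound follows from the first, applied to $w=\sum_{\lambda_j\le\mu}\partial_ie_j(x)\,e_j$.

The localization of whispering gallery modes is classical. We also need to count them.

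\begin{lemma}\label{wg}
Let $\Omega$ be the unit ball and $0<r_0<1$. The basis $(e_j)$ can be chosen so that, for every large $\lambda$, there is a set of indices $J$ with $c\lambda^n\le|J|\le\lambda^n$ and
$$\lambda_j\le C\lambda,\qquad\|e_j\|_{L^2(|x|<r_0)}\le Ce^{-c\lambda}\qquad(j\in J).$$
\end{lemma}

\begin{proof}
Choose a basis of the form $b(|x|)Y(x/|x|)$, where $Y$ runs over a real orthonormal basis of spherical harmonics. If $Y$ has degree $l$, put $\nu^2=l(l+n-2)$. On the sector of functions with angular part $Y$, the Dirichlet form is $\int_0^1(b'^2+\nu^2r^{-2}b^2)r^{n-1}dr$.

Fix $r_0<r_1<r_2<r_3<1$. Consider the span of the functions $\sin\big(i\pi\frac{r-r_3}{1-r_3}\big)$, $1\le i\le k$, on $(r_3,1)$, extended by zero. On this space the Rayleigh quotient is at most $\nu^2r_3^{-2}+Ck^2$. By the min-max principle, for large $l$ the sector contains at least $c\nu$ eigenfunctions with $\lambda_j\le\nu/r_2$. There are at least $cl^{n-2}$ harmonics of degree $l$. The degrees $l\in[\lambda,2\lambda]$ therefore supply at least $c\lambda^n$ such eigenfunctions, and we keep at most $\lambda^n$ of them.

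Let $e_j$ be one of these. Define $\delta>0$ by $2\delta^2=r_1^{-2}-r_2^{-2}$, and use the Agmon weight $\Phi=\delta\nu(r_1-|x|)_+$. Testing the eigenvalue equation with $e^{2\Phi}e_j$ gives
$$\int_\Omega|\nabla(e^\Phi e_j)|^2=\int_\Omega(\lambda_j^2+|\nabla\Phi|^2)e^{2\Phi}e_j^2 .$$
Put $I=\int_{|x|<r_1}e^{2\Phi}e_j^2$. Since $e^\Phi e_j$ lies in the same sector, the left side is at least $\nu^2r_1^{-2}I$. The right side is at most $\nu^2(r_2^{-2}+\delta^2)I+\nu^2r_2^{-2}$. Hence $I\le(\delta r_2)^{-2}$. Finally, $\Phi\ge\delta(r_1-r_0)\lambda$ for $|x|<r_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ball}]
The upper bound is Corollary \ref{power}. For the lower bound, choose $r_0\in(0,1)$ with $\eta=0$ for $|x|\ge r_0$. Let $T$ be large and $\lambda=C_2\log T$, and let $J$ be given by Lemma \ref{wg}. With independent uniform signs $\xi_j=\pm1$, set
$$w=|J|^{-1/2}\sum_{j\in J}\xi_je_j,\qquad y(t)=|J|^{-1/2}\sum_{j\in J}\xi_j\cos\Big(t\sqrt{\lambda_j^2+\kappa}\Big)e_j .$$
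For every choice of signs we have $\|w\|=1$ and
$$\intQ\eta\,y^2\le CT\lambda^ne^{-2c\lambda}.$$
If $C_2$ is fixed with $2cC_2>1$, this is at most $\delta_0$ for large $T$.

By Khintchine's inequality and \eqref{bern}, at every point $(x,t)$,
$$\mathbb E\,|\nabla y(x,t)|^{p+1}\le C\Big(\frac1{|J|}\sum_{j\in J}|\nabla e_j(x)|^2\Big)^{\frac{p+1}2}\le C\lambda^{p+1}.$$
This is where $|J|\ge c\lambda^n$ is needed. Integrating over $\Omega\times(0,T)$, we see that some choice of signs satisfies \eqref{test} with $K=C\lambda^{p+1}$. Lemma \ref{comp} then gives $\cE(T)\ge c\,(T(\log T)^{p+1})^{-2/(p-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
\emph{Step 1: \eqref{lin} is polynomially stable if and only if $B(\lambda)$ is polynomially bounded.} Inequality \eqref{res} of Theorem \ref{BT} implies $B(\lambda)\le C\lambda^{k+1}$. Conversely, let $h=Q_\tau w+i\tau\eta w$. The imaginary part of $\int h\bar w$ gives $\tau^2\|\sqrt\eta\,w\|^2\le\|h\|\|w\|_\tau$. By Lemma \ref{low},
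$$\|w\|_\tau^2\le CN(1+|\tau|)\big(\|h\|^2+\|h\|\|w\|_\tau\big).$$
So $\|w\|\le CN(1+|\tau|)\|h\|$, and a polynomial bound on $B$ implies \eqref{res}.

\emph{Step 2: the direct implication.} Let $N(\lambda)\le C\lambda^k$. By Corollary \ref{power}, the function $\lambda(t)=t^\delta$ satisfies \eqref{adm} for small $\delta>0$. Lemma \ref{thr} gives $\cE(t)\le Ct^{-\beta}$ with $\beta=2(1+\delta(p+1))/(p-1)$.

\emph{Step 3: the converse.} Assume \eqref{Fp} and $\cE(t)\le Ct^{-\beta}$ with $\beta>2/(p-1)$. It is enough to bound $B=B(\lambda)$ when it exceeds a large constant. By the definition of $B$, there are $\tau\in[0,\lambda]$ and $w\in\cV_{2\lambda}$ with $\|w\|=1$ and $\|Q_\tau w\|+\|\sqrt\eta\,w\|\le2/B$. Passing to the real or imaginary part and normalizing, we may take $w$ real, with $3/B$ in place of $2/B$.

Since $Q_\tau=(\Lambda+\tau)(\Lambda-\tau)$ and $\Lambda+\tau\ge\lambda_1$, we have $\|(\Lambda-\tau)w\|\le C/B$. Hence $y(t)=\cos(t\Lambda)w$ satisfies $\|y(t)-\cos(t\tau)w\|\le Ct/B$, and so $\|\sqrt\eta\,y(t)\|\le C(1+t)/B$. With $T=\sqrt B$ we get
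$$\intQ\eta\,y^2\le CT^3B^{-2}=CB^{-1/2}\le\delta_0 .$$
By \eqref{bern}, the second condition in \eqref{test} holds with $K=C\lambda^{(p+1)(1+n/2)}$. Lemma \ref{comp} yields
$$c_0(KT)^{-\frac2{p-1}}\le\cE(T)\le CT^{-\beta}.$$
Since $\beta>2/(p-1)$, this bounds $B=T^2$ by a constant times a power of $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sub}]
The upper bound is the rate of \cite{ACM}. Under our assumptions it follows from Lemma \ref{obs}. For $\mu\ge1$, separating the cases $|s|\le\mu^{-1/(1-p)}$ and $|s|>\mu^{-1/(1-p)}$, we find
$$s^2+g_i(s)^2\le C\big(\mu^{-\frac{2p}{1-p}}+\mu\,sg_i(s)\big).$$
So \eqref{key} on $[t,2t]$, with $\lambda=\tau_0$ and $\mu=\delta t$, gives
$$\cE(2t)\le C\big(t^{-1}+\cE(t)^\theta+\delta\big)\cE(t)+C(\delta t)^{-\frac{2p}{1-p}}.$$
We fix $\delta$ small and conclude by Lemmas \ref{small} and \ref{iter}.

The lower bound comes from the slow relaxation of a static strain; compare the displacement estimate in \cite[Section 3.1]{Li}. Fix a nonzero $\phi\in C_c^\infty(U)$, and let $u$ be the regular solution with data $(\alpha\phi,0)$. For small $\alpha$ we have $E_u(0)\le C\alpha^2<R$. Since $|s|^{p+1}\le Csg_i(s)$ on $\R$, H\"older's inequality and \eqref{id} give
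$$\|\nabla u(T)-\alpha\nabla\phi\|_{L^{p+1}(U)}\le\int_0^T\|\nabla\partial_tu\|_{L^{p+1}(U)}\,dt\le CT^{\frac p{p+1}}\alpha^{\frac2{p+1}}.$$
For $T\ge1$ and $\alpha=\delta T^{-p/(1-p)}$, the right side equals $C\delta^{\frac{1-p}{1+p}}\alpha$. If $\delta$ is small, it follows that $\|\nabla u(T)\|_{L^{p+1}(U)}\ge c\alpha$. Since $p+1<2$, we obtain $E_u(T)\ge c\alpha^2$.
\end{proof}

\section{Appendix: spectral and unique continuation background}
Three known results were used above. The first is the spectral inequality \cite{LR,JeL}.

\begin{thm}\label{LR}
For every nonempty open set $\mathcal O\subset\Omega$ there is $C$ such that $\|w\|\le Ce^{C\mu}\|w\|_{L^2(\mathcal O)}$ for all $\mu>0$ and $w\in\cV_\mu$.
\end{thm}

The second goes back to Ruiz \cite{Ru}. In this form it follows from the boundary observability inequality for waves with potentials in \cite{DZZ}.

\begin{thm}\label{UC}
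There is $T_*=T_*(\Omega)>0$ with the following property. Let $T>T_*$, $\gamma>n$ and $V\in L^\infty(0,T;L^\gamma(\Omega))$. Suppose that $(z,\partial_tz)\in C([0,T];\cH)$, that $\partial_t^2z-\Delta z+Vz=0$, and that $z$ vanishes in a fixed neighborhood of $\partial\Omega$ for $0<t<T$. Then $z=0$.
\end{thm}

The third is the theorem of Borichev and Tomilov \cite{BT}, in the form given for damped waves in \cite[Proposition 2.4]{AL}. That result requires $\sqrt\eta\,w\neq0$ for every eigenfunction $w$, which holds here by Theorem \ref{LR}.

\begin{thm}\label{BT}
Equation \eqref{lin} is polynomially stable if and only if there are $C,k>0$ such that
\begin{equation}\label{res}
\|w\|\le C(1+|\tau|)^k\|Q_\tau w+i\tau\eta w\|\qquad\mbox{for }\tau\in\R,\ w\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
\end{thm}

\end{document}
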